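\documentclass[aps,onecolumn]{revtex4}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\p}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Rigidity of Langevin equations in scale driven by colored Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Turbulent velocity increments $v(r)=u(x+r)-u(x)$ are often modeled by a Langevin equation in the scale $r$, and Ornstein-Uhlenbeck noise has been suggested as a description of their non-Markovian behavior.
However, increments at different base points $x$ belong to one field, so such an equation must be consistent with homogeneity.
We determine what this consistency implies.
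The noise may be any stationary Gaussian process with a spectral density whose paths are H\"older continuous but not infinitely differentiable. It may run on any smooth monotone clock, and the equation is required only on a range $\ell\le r\le L$ with $L>3\ell$.
For smooth coefficients, a positive noise amplitude and an initial value that is independent of the noise, we prove that the noise must be additive.
Under additional growth and moment conditions, the drift must be affine, and the increments must be Gaussian up to a uniform random gradient. Kolmogorov's four-fifths law then cannot hold.
If, moreover, the noise is of Ornstein-Uhlenbeck type and the equation starts at the largest scale, the field is an integrated Ornstein-Uhlenbeck process on every interval of length $L-\ell$.
The general result uses neither isotropy nor a Markov embedding of the noise.
\end{abstract}

\maketitle

\section{Introduction}
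\label{sec_intro}

\noindent The statistics of a disordered field $u(x)$ are commonly studied through its increments
\begin{equation}\label{def_v}
v_x(r):=u(x+r)-u(x),\qquad v:=v_0 .
\end{equation}
We consider a real field on the line with continuous paths. We call it {\em homogeneous} if the law of the process $v_x$ does not depend on $x$.
Friedrich and Peinke \cite{friedrich97} introduced the idea of treating turbulent velocity increments as a stochastic process in which the scale $r$ takes the place of time. This leads to an equation of the form
\begin{equation}\label{langevin}
\frac{\p}{\p r}v=f(v,r)+g(v,r)\,\eta(r),\qquad v(r_0)=V,
\end{equation}
on a range of scales $I=[\ell,L]$, where $0\le\ell<L$ and $r_0\in I$. A cascade from large to small scales corresponds to $r_0=L$.
Measurements are well fitted by a function $g^2$ that is quadratic in $v$ \cite{renner01}, and this multiplicative noise is what makes the modeled increments skewed and intermittent.

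The force $\eta$ is usually taken to be white. The data support this only for steps larger than the so-called Markov-Einstein length \cite{lueck06}, and the force that is reconstructed from measurements is correlated over about that distance \cite{renner02}.
Lehle and Peinke \cite{lehle17} developed an estimator for Langevin equations driven by Ornstein-Uhlenbeck noise. They observed that the conditional moments of such equations closely resemble those of turbulent increments, and they proposed to carry the analysis over to the process in scale, which requires scale-dependent coefficients.
Estimation under correlated forcing has since been developed further \cite{willers21,dieball26}.

There is a question that precedes estimation: which homogeneous fields can be described by Eq.~(\ref{langevin}) with colored noise at all?
The increments satisfy
\begin{equation}\label{cocycle}
v_d(r)=v(d+r)-v(d),
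\end{equation}
so the right-hand side has to obey the same equation as $v$ itself.
Constraints that follow from the geometry of increments have been noted before.
Benzi, Biferale and Toschi \cite{benzi98} derived Ward identities for multiscale moments, and the relation between such moments and Markov models is examined in \cite{friedrich18}.
Waechter, Kouzmitchev and Peinke \cite{waechter04} showed that the increments (\ref{def_v}) of a white Gaussian signal are not Markovian in scale.
A classical rigidity result in the same spirit is Lundberg's theorem that Markov birth processes with stationary increments are mixed Poisson processes \cite{grandell97}.
We are not aware of a corresponding result for colored noise. In that case $v$ is not a Markov process, and in general no finite number of additional variables makes it one.

Here, we answer the question for Gaussian noise of any finite smoothness. We write
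\begin{equation}\label{def_eta}
\eta(r)=Y[T(r)],\qquad \av{Y(t)Y(t')}=\int e^{ik(t-t')}\mu(dk),
\end{equation}
where $Y$ is a centered stationary Gaussian process. The clock $T$ allows the correlation length to depend on scale; $T=r$ and $T=\ln(L/r)$ are typical choices.
We say that the increments {\em obey} Eq.~(\ref{langevin}) if $v$, restricted to $I$, has the law of its solution.
The assumptions are as follows, where ``smooth'' means infinitely differentiable.
\begin{itemize}
\item[(A1)] The functions $f$ and $g$ are smooth on $\RR\times I$ with $g>0$, and $T$ is smooth on $I$ with $T'\ne0$. The value $V$ is independent of $Y$, and the solution exists on $I$ almost surely.
\item[(A2)] The measure $\mu$ has a density, and the index $\nu:=\sup\{p\ge0:\int|k|^{2p}\mu(dk)<\infty\}$ satisfies $0<\nu<\infty$.
\item[(A3)] All moments of $V$ are finite. The function $f$ and each of its partial derivatives are bounded by a polynomial in $v$, and $\operatorname{sgn}(r-r_0)\,\p_vf$ is bounded from above.
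\end{itemize}
The condition on $\nu$ says that the noise is H\"older continuous but not smooth. It holds for Ornstein-Uhlenbeck noise ($\nu=1/2$), for every noise with a rational spectral density, and for Mat\'ern and fractional Ornstein-Uhlenbeck noise. The spectrum need not follow a power law, and long-range correlations are allowed.
Assumption (A3) admits polynomial drifts that are confining in the direction of integration.

\begin{theorem}\label{thm_main}
Let the increments of a homogeneous field obey Eq.~(\ref{langevin}) on $I=[\ell,L]$, where $L>3\ell$, and assume (A1) and (A2).
\begin{itemize}
\item[(a)] The noise is additive, i.e., $g$ does not depend on $v$.
\end{itemize}
If (A3) holds as well, then:
\begin{itemize}
\item[(b)] The drift is affine, $f(v,r)=\alpha(r)v+\beta(r)$.
\item[(c)] Either $v$ is a Gaussian process on $I$, or $r_0>0$ and $v(r)=rV/r_0+G(r)$ on $I$, with a Gaussian process $G$ that is independent of $V$. In both cases, the $m$-th cumulant of $v(r)$ equals $C_mr^m$, with a constant $C_m$, for all $m\ge3$ and $0\le r\le L$.
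\end{itemize}
\end{theorem}

\noindent For increments with zero mean, part (c) gives $\av{v^3}=C_3r^3$. The four-fifths law \cite{kolmogorov41} requires $\av{v^3}$ to be a non-zero multiple of $r$. It is therefore violated on every interval of scales in $[0,L]$.
For the noise considered in \cite{lehle17}, the remaining fields can be listed.

\begin{theorem}\label{thm_ou}
In addition to all assumptions of Theorem~\ref{thm_main}, let $r_0=L$ and let $Y$ be an Ornstein-Uhlenbeck process. Then, on every interval of length $L-\ell$, the gradient $u'$ is a constant plus a stationary Gaussian Ornstein-Uhlenbeck process. In particular, there are $\sigma,\theta_*>0$ with
\begin{equation}\label{S2_ou}
\Var v(r)=\sigma^2\big[r-\theta_*(1-e^{-r/\theta_*})\big],\qquad 0\le r\le L-\ell .
\end{equation}
Conversely, if $u'$ is a centered stationary Ornstein-Uhlenbeck process, then the increments obey an equation of this type on every range $[\ell,L]$ with $\ell>0$.
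\end{theorem}

\noindent The bracket in Eq.~(\ref{S2_ou}) is the first regression function $r_1$ of \cite{lehle17}.

Our strategy is to express $g$ and $f$ through the fine structure of $u'$ near a point $y$. This structure does not refer to a base point, whereas $g$ and $f$ are evaluated at $u(y)-u(x)$.
The amplitude $g$ appears at leading order, as is familiar from quadratic variations of Gaussian processes \cite{istas97}.
The drift is harder to reach. At resolution $\eps$ it changes the local variance of $u'$ only by a fraction of order $\eps^2$, far less than the statistical fluctuations. We isolate this correction through its covariances with a suitable class of functionals, and then show that it is the same random variable for different base points.

The remainder is organized in the following way. Section~\ref{sec_force} collects the required properties of the force, and Sec.~\ref{sec_local} provides a local expansion of nonlinear terms. These are used in Sec.~\ref{sec_amplitude} to prove part (a). The correction to the local variance is calculated in Sec.~\ref{sec_variance}, which leads to parts (b) and (c) in Sec.~\ref{sec_drift}. Ornstein-Uhlenbeck noise is treated in Sec.~\ref{sec_ou}. Finally, Sec.~\ref{sec_step} adds an elementary obstruction for descriptions that use only finite steps in scale.

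\section{Stochastic force}
\label{sec_force}

\noindent Since $g>0$, the force can be recovered from the solution as $\eta=(\p_rv-f)/g$. By homogeneity, every base point $x$ thus provides a pair $(V_x,\eta_x)$ on the probability space of $u$. This pair has the law of $(V,\eta)$, and $v_x$ solves Eq.~(\ref{langevin}) with it.
In particular, $u$ is continuously differentiable, and $w:=u'$ is a stationary process.

We fix the constants
\begin{equation}\label{constants}
\delta:=\frac{\min(\nu,1)}{10},\qquad p\in(\nu-\delta,\nu)\setminus\mathbb{N},\qquad \bar p:=\min(p,1)\ge9\delta,
\end{equation}
and an integer $M\ge2\nu+3$.
By Kolmogorov's continuity criterion and Fernique's theorem, $\eta$ belongs to the H\"older space $C^p(I)$, and its norm has finite moments of all orders. Repeated use of Eq.~(\ref{langevin}) then gives $v\in C^{1+p}(I)$.

Let ${\cal D}$ be the set of real smooth functions that are supported in $(-1,1)$ and orthogonal to all polynomials of degree less than $M$. The fine structure of a function $F$ at $y\in(\ell,L)$ is probed by
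\begin{equation}
W_\psi F(y):=\int\psi(s)\,F(y+\eps s)\,ds,\qquad \psi\in{\cal D}.
\end{equation}
The argument $y$ will often be omitted. One has
\begin{equation}\label{parts}
W_{\psi'}F=-\eps\,\p_yW_\psi F=-\eps\,W_\psi F',
\end{equation}
where the last form requires $F\in C^1$. We write $\hat\psi(k):=\int\psi(s)e^{iks}ds$, and $C$ denotes positive constants whose value may change.

\begin{lemma}\label{lem_force}
There are a sequence $\eps\to0$, numbers $n=n(\eps)>0$ with
\begin{equation}\label{n_lower}
\eps^{2\nu+\delta}\le C\,n^2 ,
\end{equation}
and a non-zero measure $\mu_*$ on $\RR\setminus\{0\}$, such that the following holds for every smooth $\gamma>0$ on $I$ and all $\psi,\tilde\psi\in{\cal D}$.
\begin{itemize}
\item[(i)] Locally uniformly in $y\in(\ell,L)$,
\begin{equation}\label{def_B}
\frac{\av{W_\psi(\gamma\eta)\,W_{\tilde\psi}(\gamma\eta)}}{n^2}\to\gamma(y)^2B_{\psi\tilde\psi}(y),\qquad
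B_{\psi\tilde\psi}(y):=\int\hat\psi[T'(y)k]\;\overline{\hat{\tilde\psi}[T'(y)k]}\;\mu_*(dk),
\end{equation}
and $B_{\psi\tilde\psi}$ is smooth.
\item[(ii)] Let $Z(t):=\int_{r_0}^t\gamma\eta$. Locally uniformly in $y$,
\begin{equation}\label{H_bound}
\sup_{t\in I}\big|\av{Z(t)\,W_\psi(\gamma\eta)}\big|\le C\eps^{1+2\nu-\delta}.
\end{equation}
\item[(iii)] For fixed $y$ and any random vector $F$ that is a function of $(V,\eta)$, the pair $(W_\psi(\gamma\eta)/n,\,F)$ converges in law to $(N_*,F)$. Here, $N_*$ is independent of $F$ and centered Gaussian with variance $\gamma^2B_{\psi\psi}$.
\end{itemize}
\end{lemma}

\noindent The proof is given in Appendix~\ref{app_force}. All limits $\eps\to0$ below are taken along this sequence.

Only four test functions will be needed. Let $\varphi$ be a real smooth function with support in $(-1,1)$ and $\hat\varphi>0$ on $\RR$. The autocorrelation of a narrow bump function, multiplied by $e^{-s^2}$, is an example. We set
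\begin{equation}
\chi:=\varphi^{(M+2)},\qquad \chi_1:=\varphi^{(M+1)},\qquad \chi_2:=\varphi^{(M)},\qquad \chi_3(s):=s\chi_1(s)-\chi_2(s).
\end{equation}
These functions belong to ${\cal D}$ and satisfy $\chi_1'=\chi$, $\chi_2'=\chi_1$ and $\chi_3'=s\chi$. Since $\hat\varphi$ has no real zeros and $\hat\chi\,\overline{\hat\chi_2}=-|\hat\chi_1|^2$, it follows that
\begin{equation}\label{B_signs}
B_{\chi\chi}>0,\qquad B_{\chi_1\chi_1}>0,\qquad B_{\chi\chi_2}=-B_{\chi_1\chi_1}.
\end{equation}

Later, the base points $0$ and $d$ will be compared at a common point $y$. We call $(d,y)$ {\em admissible} if
\begin{equation}
\ell<d<L-\ell,\qquad \ell+d<y<L,\qquad d\ne r_0,\qquad y\ne r_0 .
\end{equation}
For such pairs, the values of $y$ are dense in $(2\ell,L)$ and those of $y-d$ are dense in $(\ell,L-\ell)$. Because $L>3\ell$, the two sets together are dense in $I$.

\begin{lemma}\label{lem_support}
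If $(d,y)$ is admissible, the support of the vector $[v(y),v_d(y-d),w(y)]$ is $\RR^3$.
\end{lemma}

\begin{proof}
The support of the centered Gaussian process $\eta$ is a closed subspace of $C(I)$. If it were a proper subspace, a non-zero signed measure $m$ on $I$ would satisfy $\int\eta\,dm=0$ almost surely. The entire function $k\mapsto\int e^{ikT}dm$ would then vanish $\mu$-almost everywhere, and hence identically, since $\mu$ has a density. As $T$ is injective, this forces $m=0$. Thus $\eta$ has full support.

Now take any smooth curve on $I$ whose value at $r_0$ lies in the support of $V$. Its values at $d$ and $y$ and its slope at $y$ may be prescribed freely. Since $g>0$, the curve solves Eq.~(\ref{langevin}) for some continuous force. The solution depends continuously on $(V,\eta)$ in the $C^1$-norm, and $V$ and $\eta$ are independent. Every $C^1$-neighborhood of the curve therefore has positive probability, and Eq.~(\ref{cocycle}) gives the claim.
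\end{proof}

\section{Local expansion}
\label{sec_local}

\noindent The operation $W_\psi$ obeys an approximate chain rule. The following statement is an elementary, pointwise form of Bony's paralinearization \cite{bony81}.

\begin{lemma}\label{lem_local}
Let $0<q\le M-1$ be non-integer, let $F\in C^q(I;\RR^m)$, and let $\Theta$ be smooth on $\RR^m\times I$. Then, for $\psi\in{\cal D}$, one has $W_\psi F=O(\eps^q)$ and
\begin{equation}
W_\psi\,\Theta[F(\cdot),\cdot\,]=\nabla_F\Theta[F(y),y]\cdot W_\psi F+O\big(\eps^{\,q+\min(q,1)}\big).
\end{equation}
If all derivatives of $\Theta$ grow at most polynomially, the constants are bounded by a polynomial in $\|F\|_{C^q}$.
\end{lemma}

\begin{proof}
Write $F=F_0+F_1$, where $F_0$ is the Taylor polynomial of degree $\lfloor q\rfloor$ at $y$. For $|t-y|\le\eps$ one has $F_1=O(\eps^q)$ and $F_0-F(y)=O(\eps)$. Since $W_\psi F_0=0$, the first claim follows. Furthermore,
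\begin{equation}
\Theta[F(t),t]=\Theta[F_0(t),t]+\nabla_F\Theta[F(y),y]\cdot F_1(t)+O(\eps^{q+1}+\eps^{2q}).
\end{equation}
The first term on the right is smooth in $t$, so $W_\psi$ reduces it to $O(\eps^M)$. In the second term, $W_\psi F_1=W_\psi F$.
\end{proof}

\section{Functional form of $g$}
\label{sec_amplitude}

\noindent The central quantity in what follows is
\begin{equation}\label{def_X}
X(y):=W_\chi w(y)=-\eps^{-1}W_{\chi'}u(y).
\end{equation}
It is determined by the field near $y$ and makes no reference to a base point.

We apply Lemma~\ref{lem_local} to $w=f(v,\cdot)+g(v,\cdot)\eta$, with $F=(v,\eta)$ and $q=p$. Since $W_\chi v=O(\eps^{1+p})$, this gives, almost surely,
\begin{equation}
X=g[v(y),y]\,W_\chi\eta+O(\eps^{p+\bar p}).
\end{equation}
By Eqs.~(\ref{constants}) and (\ref{n_lower}), the error is $o(n)$. Lemma~\ref{lem_force}(iii) therefore yields
\begin{equation}\label{cos_limit}
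\av{\Phi\cos(X/n)}\to\av{\Phi\,\exp\big\{-\tfrac12B_{\chi\chi}(y)\,g[v(y),y]^2\big\}}
\end{equation}
for every bounded function $\Phi$ of $(V,\eta)$. The same then holds for every bounded random variable $\Phi$, because on both sides $\Phi$ may be replaced by its conditional expectation given $(V,\eta)$.

Let $(d,y)$ be admissible. Equation~(\ref{cos_limit}) also holds for the base point $d$, with the same left-hand side. As $\Phi$ is arbitrary, we obtain
\begin{equation}
B_{\chi\chi}(y)\,g[v(y),y]^2=B_{\chi\chi}(y-d)\,g[v_d(y-d),y-d]^2
\end{equation}
almost surely. By Lemma~\ref{lem_support}, the two increments in this identity can be varied independently over $\RR$. Hence $g(\cdot,y)$ and $g(\cdot,y-d)$ are constant. These scales are dense in $I$, which proves Theorem~\ref{thm_main}(a).

\section{Local variance of the gradient}
\label{sec_variance}

\noindent From now on $g=g(r)$, and (A3) is assumed. With $Z(t):=\int_{r_0}^tg\eta$, Eq.~(\ref{langevin}) reads
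\begin{equation}\label{integral_form}
v(t)=V+\int_{r_0}^tf[v(s),s]\,ds+Z(t).
\end{equation}
Subscripts on $f$ denote partial derivatives, and we abbreviate
\begin{equation}\label{def_a}
a(t):=f_v[v(t),t],\qquad \dot a=f_{vv}\,w+f_{vr}.
\end{equation}
Because of (A3), the factor $\exp\int_s^ta$ is bounded by a deterministic constant whenever $s$ lies between $r_0$ and $t$. Gronwall's inequality gives $\|v\|\le C(1+|V|+\|\eta\|)$, where $\|\cdot\|$ is the maximum norm on $I$. The $C^{1+p}$-norms of $v$ and $a$ are then bounded by polynomials in $|V|$ and $\|\eta\|_{C^p}$, so they have finite moments of all orders.

Let ${\cal C}$ be the class of functionals $\Phi(v)$ on $C(I)$ that are twice continuously Fr\'echet differentiable, with $\Phi$, $\Phi'$ and $\Phi''$ bounded by polynomials in $\|v\|$.
For a smooth weight $\rho$ with compact support in $(\ell,L)$ we consider the statistic
\begin{equation}\label{def_Q}
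Q_\eps:=\frac{1}{\eps^2n^2}\int\rho(y)\big[X(y)^2-\av{X(y)^2}\big]\,dy .
\end{equation}
It need not remain bounded in mean square. Its covariances with the members of ${\cal C}$, however, converge. To state their limit, we introduce the smooth deterministic functions
\begin{equation}
b:=g^2B_{\chi_1\chi_1}>0,\qquad c:=g^2B_{\chi\chi_3},
\end{equation}
and
\begin{equation}\label{def_J}
J(v,w,r):=b'(r)\,f_v-2c(r)\,(f_{vv}\,w+f_{vr})-b(r)\,f_v^2 .
\end{equation}

\begin{lemma}\label{lem_variance}
Let $A:=\int\rho(y)\,J[v(y),w(y),y]\,dy$. Then $A$ and $Q_\eps$ belong to ${\cal C}$, and
\begin{equation}\label{Q_limit}
\lim_{\eps\to0}\av{Q_\eps\Phi}=\Cov(A,\Phi)\qquad\text{for all }\Phi\in{\cal C}.
\end{equation}
\end{lemma}

\begin{proof}
By Eq.~(\ref{def_X}), $X$ is a continuous linear functional of $v$, so $Q_\eps\in{\cal C}$. An integration by parts gives
\begin{equation}\label{A_by_parts}
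A=\int\big\{[\rho b'+2(\rho c)']\,a-\rho b\,a^2\big\}\,dy ,
\end{equation}
so $A\in{\cal C}$. For Eq.~(\ref{Q_limit}) we may assume $\av{\Phi}=0$. In this proof, estimates of random quantities hold in every $L^q$-norm, $q<\infty$, uniformly for $y$ in the support of $\rho$.

We split $X=N+R$, with
\begin{equation}
N:=W_\chi(g\eta),\qquad R:=W_\chi f[v(\cdot),\cdot\,],
\end{equation}
and set $N_j:=W_{\chi_j}(g\eta)$. The variables $N$ and $N_j$ are Gaussian and of order $O(n)$.
Let
\begin{equation}
H(t):=\av{Z(t)\,N},
\end{equation}
and let $D$ denote the derivative under the shift $Z\to Z+\lambda H$ at $\lambda=0$, with $V$ held fixed. Gaussian integration by parts (the Furutsu-Novikov formula \cite{novikov65}) states that $\av{NF}=\av{DF}$. It applies here, since all functionals and derivatives involved are polynomially bounded. Using it twice for the term $N^2$ and once for the term $2NR$, we find
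\begin{equation}\label{four_terms}
\av{X^2\Phi}=\av{D^2\Phi}+2\av{R\,D\Phi}+\av{R^2\Phi}+2\av{\Phi\,DR}.
\end{equation}

{\em Derivatives of $\Phi$.} Equations~(\ref{n_lower}) and (\ref{H_bound}) give
\begin{equation}\label{H_sizes}
\|H\|=o(\eps n),\qquad \|H\|=O(\eps^{1-2\delta}n^2).
\end{equation}
Differentiating Eq.~(\ref{integral_form}) yields $Dv=H+K$, where $K'=a\,(H+K)$ and $K(r_0)=0$. Hence
\begin{equation}
K(t)=\int_{r_0}^te^{\int_s^ta}\,a(s)H(s)\,ds,\qquad
D^2v(t)=\int_{r_0}^te^{\int_s^ta}\,f_{vv}[v(s),s]\,[Dv(s)]^2\,ds .
\end{equation}
Consequently, $\|K\|$, $\|K'\|$ and $\|Dv\|$ are $O(\|H\|)$, and $\|D^2v\|=O(\|H\|^2)$. By the chain rule,
\begin{equation}\label{DPhi}
D\Phi=o(\eps n),\qquad D^2\Phi=o(\eps^2n^2).
\end{equation}

{\em The term $R$.} Lemma~\ref{lem_local} with $q=1+p$ gives $R=a(y)W_\chi v+O(\eps^{2+p})$. By Eq.~(\ref{parts}) and the same lemma,
\begin{equation}
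W_\chi v=-\eps N_1-\eps W_{\chi_1}f[v(\cdot),\cdot\,]=-\eps N_1+O(\eps^{2+p}).
\end{equation}
It follows that
\begin{equation}\label{R_expansion}
R=-\eps\,a(y)N_1+o(\eps n).
\end{equation}
In particular, $R=O(\eps n)$, so the first two terms in Eq.~(\ref{four_terms}) are $o(\eps^2n^2)$. For the third term, Lemma~\ref{lem_force}(iii) and the moment bounds give
\begin{equation}\label{R2_limit}
\frac{\av{R^2\Phi}}{\eps^2n^2}\to b(y)\av{a(y)^2\,\Phi}
\end{equation}
for each $y$, with a bound that is uniform in $y$.

{\em The term $DR$.} We have $DR=W_\chi(aH+aK)$. For $|t-y|\le\eps$,
\begin{align}
a(t)&=a(y)+\dot a(y)(t-y)+O(\eps^{1+\bar p}),\\
K(t)&=K(y)+a(y)K(y)(t-y)+a(y)\int_y^tH+O(\eps^2\|H\|).
\end{align}
The second line follows by integrating $K'=a(H+K)$. Multiplying out, and omitting an affine function of $t$, which is annihilated by $W_\chi$, we can replace $aH+aK$ by
\begin{equation}
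a(y)H(t)+\dot a(y)(t-y)H(t)+a(y)^2\int_y^tH+O(\eps^{1+\bar p}\|H\|).
\end{equation}
The error is $o(\eps^2n^2)$, by Eq.~(\ref{H_sizes}) and $\bar p>2\delta$. Next, we use Eq.~(\ref{parts}) together with $W_{\chi_j}H'=\av{NN_j}$. This results in
\begin{equation}\label{DR}
DR=-\eps\,a\av{NN_1}-\eps^2\dot a\av{NN_3}+\eps^2a^2\av{NN_2}+o(\eps^2n^2),
\end{equation}
with $a$ and $\dot a$ evaluated at $y$. By Eqs.~(\ref{def_B}) and (\ref{B_signs}), $\av{NN_3}/n^2\to c$ and $\av{NN_2}/n^2\to-b$.

The first term in Eq.~(\ref{DR}) seems to be too large by a factor $1/\eps$. However, Eq.~(\ref{parts}) shows that $N=-\eps\,\p_yN_1$, and thus $-2\eps\av{NN_1}=\eps^2\p_y\av{N_1^2}$. After integration against $\rho$, this term contributes to $2DR/(\eps^2n^2)$ the amount
\begin{equation}
-\int(\rho a)'\,\frac{\av{N_1^2}}{n^2}\,dy\;\to\;-\int(\rho a)'\,b\,dy=\int\rho\,b'a\,dy .
\end{equation}
Altogether,
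\begin{equation}
\frac{2}{\eps^2n^2}\int\rho\av{\Phi\,DR}dy\to\int\rho\av{\Phi\,\big(b'a-2c\,\dot a-2b\,a^2\big)}dy .
\end{equation}
Adding the integral of Eq.~(\ref{R2_limit}) gives Eq.~(\ref{Q_limit}).
\end{proof}

\section{Functional form of $f$}
\label{sec_drift}

\noindent We again compare the base points $0$ and $d$, where $\ell<d<L-\ell$. Let $\rho$ be supported in $(\ell+d,L)$, and let $A_0$ and $A_d$ be the variables
\begin{equation}
\int\rho(y)\,J[v(y),w(y),y]\,dy\qquad\text{and}\qquad\int\rho(y)\,J[v_d(y-d),w(y),y-d]\,dy ,
\end{equation}
each with its mean subtracted. Let ${\cal C}_x$ be the class of variables $\Phi(v_x)$ with $\Phi\in{\cal C}$.
The statistic $Q_\eps$ is the same for both base points, so Lemma~\ref{lem_variance} gives
\begin{equation}\label{two_limits}
\av{Q_\eps\Phi}\to\av{A_0\Phi}\quad(\Phi\in{\cal C}_0),\qquad
\av{Q_\eps\Phi}\to\av{A_d\Phi}\quad(\Phi\in{\cal C}_d).
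\end{equation}
In contrast to Sec.~\ref{sec_amplitude}, these limits are not available for arbitrary $\Phi$, and $A_0$ is not known to belong to ${\cal C}_d$. Two particular choices of $\Phi$ overcome this difficulty.

First, $A_d$ belongs to both classes. Indeed, by Eq.~(\ref{A_by_parts}) it depends only on the values $v_d(y-d)=v(y)-v(d)$, and both $y$ and $d$ lie in $I$. Therefore,
\begin{equation}\label{first_id}
\av{A_0A_d}=\av{A_d^2}.
\end{equation}
Second, $Q_{\eps'}$ belongs to both classes for every fixed small $\eps'$, so that $\av{A_0Q_{\eps'}}=\av{A_dQ_{\eps'}}$. Now we let $\eps'\to0$ and use Eq.~(\ref{two_limits}) once more, with $\Phi=A_0$ on the left and $\Phi=A_d$ on the right. This gives
\begin{equation}\label{second_id}
\av{A_0^2}=\av{A_d^2}.
\end{equation}
Equations~(\ref{first_id}) and (\ref{second_id}) imply $\av{(A_0-A_d)^2}=0$.

The weight $\rho$ is arbitrary, and the integrands and their means are continuous in $y$. Hence
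\begin{equation}
J[v(y),w(y),y]-J[v_d(y-d),w(y),y-d]
\end{equation}
is almost surely equal to a deterministic number. For admissible $(d,y)$, Lemma~\ref{lem_support} shows that neither $J(\cdot,w,y)$ nor $J(\cdot,w,y-d)$ depends on its first argument. By continuity,
\begin{equation}\label{J_constant}
\p_vJ(v,w,r)=0\qquad\text{for all }v,w\in\RR,\quad \ell<r<L .
\end{equation}

It remains to solve this equation. If $c(r)=0$, then $b'f_v-bf_v^2$ is constant in $v$. Since $b>0$, the continuous function $f_v(\cdot,r)$ takes at most two values and is thus constant.
On the open set where $c\ne0$, the coefficient of $w$ in Eq.~(\ref{def_J}) shows that $f_{vv}=\kappa(r)$. Then $f_v$ and $f_{vr}$ are affine in $v$, and $J(v,0,r)$ is a polynomial in $v$ whose quadratic term is $-b\kappa^2v^2$. Equation~(\ref{J_constant}) forces $\kappa=0$. This proves Theorem~\ref{thm_main}(b).

The equation is now linear, and its solution has the form
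\begin{equation}\label{linear_solution}
v(r)=E(r)\,V+G(r),\qquad E(r):=\exp\int_{r_0}^r\alpha>0,
\end{equation}
where $G$ is Gaussian and independent of $V$. If $V$ is Gaussian or constant, $v$ is a Gaussian process on $I$.
Otherwise $r_0>0$, because $v(0)=0$. Moreover, $V$ has a non-zero cumulant $\kappa_m$ of some order $m\ge3$, because Gaussian laws are determined by their moments.
By homogeneity, the $m$-th cumulant of $v(s)$ equals that of $v(r+s)-v(r)$, which is
\begin{equation}\label{cumulant}
[E(r+s)-E(r)]^m\,\kappa_m,\qquad r,\,r+s\in I .
\end{equation}
This expression cannot depend on $r$. Dividing by $s^m$ and letting $s\to0$ shows that $(E')^m$ is constant, so $E$ is affine. For $r=s\in(\ell,L/2)$ we obtain $[E(2r)-E(r)]^m=E(r)^m$. As $E>0$, this means $E(2r)=2E(r)$. Hence $E(r)=r/r_0$.

In both cases, the cumulants of $v(s)$ of all orders $m\ge3$ follow from Eq.~(\ref{cumulant}) for $s\le L-\ell$ and from Eq.~(\ref{linear_solution}) for $s\ge\ell$. They vanish in the first case and equal $(s/r_0)^m\kappa_m$ in the second. This completes the proof of Theorem~\ref{thm_main}.

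\section{Ornstein-Uhlenbeck noise}
\label{sec_ou}

\noindent We now prove Theorem~\ref{thm_ou}. Let $\theta$ be the correlation time of $Y$, and set
\begin{equation}
\Gamma(s):=\Cov[w(0),w(s)],\qquad P(s):=\int_0^s\Gamma .
\end{equation}
Since $w=\alpha v+\beta+g\eta$, the mean square of $w(r+s)-w(r)$ is asymptotically a positive multiple of $s$ as $s\downarrow0$. Thus
\begin{equation}\label{cusp}
\Gamma'(0+)<0 .
\end{equation}

Let $F$ be one of the variables $v(r')$ and $w(r')$. Because $r_0=L$, it depends only on $V$ and on the force in $[r',L]$. By the Markov property of $\eta$, the functions $m_1(r):=\Cov[v(r),F]$ and $m_2(r):=\Cov[\eta(r),F]$ satisfy
\begin{equation}
m_1'=\alpha m_1+g\,m_2,\qquad m_2'=\frac{|T'|}{\theta}\,m_2,\qquad \ell\le r\le r' .
\end{equation}
Let ${\cal V}$ be the space of the derivatives $m_1'$ of all solutions of this system, restricted to $I_0:=[\ell,L/2]$. Its dimension is at most two. It contains $E'$ and, for each $r'\in[L/2,L]$, the two functions
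\begin{equation}\label{two_functions}
r\mapsto\Gamma(r'-r),\qquad r\mapsto U(r):=P(r)+P(r'-r),
\end{equation}
which are the covariances of $w(r)$ with $w(r')$ and with $v(r')$. The choice $F=w(L)$ also shows that $\Gamma$ is smooth on $[0,L-\ell]$.

Let ${\cal W}\subset{\cal V}$ be spanned by the first functions in Eq.~(\ref{two_functions}). On these, $\p_r=-\p_{r'}$, so ${\cal W}$ is closed under differentiation. As in the theory of Levi-Civita's functional equation \cite{aczel66}, ${\cal W}$ is therefore the solution space of a linear differential equation with constant coefficients, of order one or two.
The arguments $r'-r$ cover $[0,L-\ell]$, so $\Gamma$ is an exponential polynomial on this interval, which contains $I_0$. In the next paragraph we identify all such functions with their analytic continuations.

Suppose that $\dim{\cal W}=2$. Then ${\cal W}={\cal V}$, so $U\in{\cal W}$. From $U'(r)=\Gamma(r)-\Gamma(r'-r)$ we obtain $\Gamma\in{\cal W}$. The translates of $\Gamma$ then lie in ${\cal W}$, and they span the image of ${\cal W}$ under $r\to-r$. Thus ${\cal W}$ is invariant under this reflection, and its differential equation has the form $m''=\lambda m$. Integrating $\Gamma''=\lambda\Gamma$ gives $P''=\Gamma'(0+)+\lambda P$, and therefore
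\begin{equation}
U''=2\Gamma'(0+)+\lambda U .
\end{equation}
In view of Eq.~(\ref{cusp}), this contradicts $U\in{\cal W}$.

Consequently, $\dim{\cal W}=1$ and $\Gamma(s)=\Gamma(0)e^{-s/\theta_*}$ on $[0,L-\ell]$, with $\theta_*>0$. Equation~(\ref{two_functions}) now shows that ${\cal V}$ is spanned by $e^{r/\theta_*}$ and $2-e^{-r/\theta_*}$. This space contains no non-zero constant, so $E(r)=r/L$ is impossible. By Sec.~\ref{sec_drift}, $v$ is Gaussian on $I$. Hence $w$ is, on $I$ and on all its translates, a stationary Gaussian process with exponential covariance. Integrating $\Gamma$ twice gives Eq.~(\ref{S2_ou}).

For the converse, we normalize the Ornstein-Uhlenbeck process $w$ such that $\sigma=1$. For $0<r\le r'$ one finds
\begin{equation}\label{cov_ou}
\av{v(r)v(r')}=r-\frac{\theta_*}{2}\big(1-e^{-r/\theta_*}\big)-\frac{\theta_*}{2}\,e^{-r'/\theta_*}\big(e^{r/\theta_*}-1\big).
\end{equation}
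The function $E(r):=\av{v(r)v(L)}/\av{v(L)^2}$ is smooth on $I$, and it is positive because $\Gamma>0$. We set
\begin{equation}
\alpha:=E'/E,\qquad \zeta:=(\p_r-\alpha)\,v .
\end{equation}
Since $\p_r-\alpha$ annihilates $E$, the Gaussian process $\zeta$ is independent of $V=v(L)$.
Equation~(\ref{cov_ou}) differs from its value at $r'=L$ by a single product of a function of $r$ and a function of $r'$. Hence $\av{\zeta(r)\zeta(r')}=h_1(r)h_2(r')$ for $r\le r'$, with smooth $h_1$ and $h_2$. The variance $h_1h_2$ is positive, because $w(r)$ is not a multiple of $v(r)$, so both factors may be taken positive.
Following Doob \cite{doob49}, we put
\begin{equation}
g:=\sqrt{h_1h_2},\qquad T:=\tfrac12\ln(h_1/h_2).
\end{equation}
The process $\eta:=\zeta/g$ then has the covariance $e^{T(r)-T(r')}$ for $r\le r'$. Comparing the mean squares of small increments of $\zeta$ and $w$ gives $2g^2T'=\theta_*^{-2}$, so $T'>0$. Thus $\eta$ is an Ornstein-Uhlenbeck process on the clock $T$, and $\p_rv=\alpha v+g\eta$ satisfies (A1)--(A3). This proves Theorem~\ref{thm_ou}.

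\section{Finite steps in scale}
\label{sec_step}

\noindent The preceding arguments use arbitrarily small steps in scale, which is the regime that colored noise is meant to describe. One may instead give up this regime and ask for a Markov description of large steps only. For isotropic fields there is a simple obstruction to this as well. It combines a mirror symmetry with the second-order Ward identity of \cite{benzi98}. We write $S_2(r):=\av{v(r)^2}$.

\begin{proposition}\label{prop_step}
Let $u$ be homogeneous, with square-integrable increments, and let $-u(-x)$ have the same increment law as $u(x)$, as is the case for the longitudinal component of an isotropic field. Suppose that $S_2$ agrees at the three scales $r$, $2r$ and $3r$ with a non-zero power law of exponent $\zeta_2\notin\{1,2\}$. Then the conditional distributions of $v$, taken from larger to smaller scales, violate the Chapman-Kolmogorov equation at these scales.
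\end{proposition}

\begin{proof}
Reflection about the point $r$ exchanges $v(r)$ with $v(2r)-v(r)$ and preserves $v(2r)$. Hence $\av{v(r)|v(2r)}=v(2r)/2$. The Chapman-Kolmogorov equation would give $\av{v(r)|v(3r)}=\av{v(2r)|v(3r)}/2$, and thus $\av{v(r)v(3r)}=\av{v(2r)v(3r)}/2$.
Homogeneity, however, implies $2\av{v(r)v(r')}=S_2(r)+S_2(r')-S_2(r'-r)$, so that
\begin{equation}\label{defect}
\av{v(r)v(3r)}-\tfrac12\av{v(2r)v(3r)}=\tfrac14\big(3^{\zeta_2}-3\cdot2^{\zeta_2}+3\big)\,S_2(r).
\end{equation}
A sum of three exponentials has at most two real zeros, and here these are $\zeta_2=1$ and $\zeta_2=2$.
\end{proof}

\noindent For Kolmogorov's value $\zeta_2=2/3$, the defect (\ref{defect}) is about $0.079\,S_2(r)$, while $\av{v(r)v(3r)}\approx0.746\,S_2(r)$. The Chapman-Kolmogorov equation thus misses this covariance by about eleven percent throughout the scaling range, however large $r$ is compared to the Markov-Einstein length. Memory beyond the commonly quoted length has also been reported from data analysis \cite{ju26}.

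\section{Conclusions}

\noindent A scalar Langevin equation in scale, driven by Gaussian noise of finite smoothness, has been tested for consistency with homogeneity on a range of scales with $L>3\ell$. Under (A1) and (A2), multiplicative noise is excluded. Under (A3), a nonlinear drift is excluded as well, and the only possible non-Gaussian ingredient is a uniform random gradient.
Within this class, no choice of drift, amplitude, noise spectrum or clock gives an exact description of a homogeneous field that satisfies the four-fifths law. This applies in particular to the extension to turbulence that was suggested in \cite{lehle17}, for which Theorem~\ref{thm_ou} lists the remaining fields.

The theorems concern the joint law of the increments over the range $I$. They do not prevent Eq.~(\ref{langevin}) from fitting the distributions at single scales, and they do not quantify its error as an approximation. Nor do they affect the analysis of time series in \cite{lehle17}, where the equation holds for the signal itself and Eq.~(\ref{cocycle}) imposes no constraint.

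Not covered by Theorem~\ref{thm_main} are noises that are infinitely differentiable or not H\"older continuous, non-Gaussian noises, centered increments \cite{waechter04}, and models with further variables, such as the dissipation rate \cite{renner02}. The proof suggests what an intermittent model would need: a noise amplitude that is attached to the position $x+r$, and not to the increment from an arbitrarily chosen base point.

\appendix

\section{Covariances of the filtered force}
\label{app_force}

\noindent Here we prove Lemma~\ref{lem_force}. As the spectrum need not be regularly varying, the resolutions $\eps$ are selected by the classical device of P\'olya peaks \cite{bingham87}.

{\em Choice of $\eps$ and $n$.} Let $m_0:=\mu(|k|<2)$ and $m_i:=\mu(2^i\le|k|<2^{i+1})$ for $i\ge1$, and put $q_i:=2^{2\nu i}m_i$. By the definition of $\nu$, we have $2^{-\delta i}q_i\to0$, while $q_l\ge2^{-\delta l/2}$ for infinitely many $l$. For each such $l$, let $j$ be an index at which $q_i2^{-\delta|i-l|}$ attains its maximum over $i$. The triangle inequality gives
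\begin{equation}\label{peak}
m_i\le m_j\,2^{-2\nu(i-j)+\delta|i-j|}\qquad\text{for all }i\ge0 .
\end{equation}
The maximum is at least $2^{-\delta l/2}$, whereas bounded indices only yield $O(2^{-\delta l})$. Hence $j\to\infty$ as $l\to\infty$. We set
\begin{equation}
\eps:=2^{-j},\qquad n^2:=m_j .
\end{equation}
Equation~(\ref{peak}), for one fixed $i$ with $m_i>0$, implies Eq.~(\ref{n_lower}).

Let $\mu_\eps$ be the image of $\mu/n^2$ under $k\to\eps k$. By Eq.~(\ref{peak}),
\begin{equation}\label{shells}
\mu_\eps(2^i\le|k|<2^{i+1})\le2^{-2\nu i+\delta|i|}\quad(i>-j),\qquad
\mu_\eps(|k|<2\eps)\le\eps^{-2\nu-\delta}.
\end{equation}
After passing to a subsequence, $\mu_\eps$ converges vaguely on $\RR\setminus\{0\}$ to a measure $\mu_*$. This measure obeys the same bounds on dyadic shells, up to a constant. It is non-zero, because $\mu_\eps(1\le|k|\le2)=1$.

{\em Part (i).} Define
\begin{equation}
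F_\eps(k):=\int\psi(s)\,\gamma(y+\eps s)\,e^{ik[T(y+\eps s)-T(y)]/\eps}\,ds ,
\end{equation}
and define $\tilde F_\eps$ in the same way from $\tilde\psi$. The left-hand side of Eq.~(\ref{def_B}) equals $\int F_\eps\overline{\tilde F_\eps}\,d\mu_\eps$.
The $M$-th derivative with respect to $s$ of the factor that multiplies $\psi$ is $O[(|k|+\eps)^M]$. Since $\psi\in{\cal D}$, Taylor's formula yields
\begin{equation}\label{F_bound}
|F_\eps(k)|\le C\min(1,|k|+\eps)^M .
\end{equation}
For $\eps<\kappa<1$, Eqs.~(\ref{shells}) and (\ref{F_bound}) bound the contributions of $|k|<\kappa$ and of $|k|>1/\kappa$ to the integral by $C\kappa^{2M-2\nu-\delta}$ and $C\kappa^{2\nu-\delta}$, respectively. Both bounds vanish as $\kappa\to0$.
Moreover, $F_\eps(k)\to\gamma(y)\hat\psi[T'(y)k]$, locally uniformly in $(k,y)$. Together with the vague convergence of $\mu_\eps$, this proves Eq.~(\ref{def_B}).
Every $y$-derivative of $\hat\psi[T'(y)k]$ is bounded by $C\min(1,|k|)^M$, because $\hat\psi$ decays rapidly with all its derivatives and has a zero of order $M$ at the origin. Hence $B_{\psi\tilde\psi}$ is smooth.

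{\em Part (ii).} Since $T'\ne0$, an integration by parts gives $|\int_{r_0}^t\gamma e^{ikT}|\le C/(1+|k|)$. With Eq.~(\ref{F_bound}) and $M\ge1+2\nu-\delta$, it follows that
\begin{align}
\big|\av{Z(t)\,W_\psi(\gamma\eta)}\big|
&\le C\int\frac{\min[1,\eps(1+|k|)]^M}{1+|k|}\,\mu(dk)\nonumber\\
&\le C\eps^{1+2\nu-\delta}\int(1+|k|)^{2\nu-\delta}\mu(dk).
\end{align}
The last integral is finite by the definition of $\nu$.

{\em Part (iii).} By parts (i) and (ii) and Eq.~(\ref{n_lower}), the variance of the Gaussian variable $W_\psi(\gamma\eta)/n$ converges, and its covariance with each $Z(t)$ tends to zero. The variable is also independent of $V$. This proves the claim for $F=[V,Z(t_1),\ldots,Z(t_m)]$ and for continuous functions of such vectors. Since $\gamma>0$, the process $Z$ determines $\eta$. Any measurable function of $(V,\eta)$ is therefore a limit in probability of such continuous functions, and the claim follows in general. This type of convergence is known as mixing in the sense of R\'enyi \cite{renyi58}.

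\begin{thebibliography}{99}

\bibitem{friedrich97} R.~Friedrich and J.~Peinke, Phys. Rev. Lett. {\bf 78}, 863 (1997).

\bibitem{renner01} C.~Renner, J.~Peinke, and R.~Friedrich, J. Fluid Mech. {\bf 433}, 383 (2001).

\bibitem{lueck06} S.~L\"uck, C.~Renner, J.~Peinke, and R.~Friedrich, Phys. Lett. A {\bf 359}, 335 (2006).

\bibitem{renner02} C.~Renner, J.~Peinke, and R.~Friedrich, {\em On the interaction between velocity increment and energy dissipation in the turbulent cascade}, arXiv:physics/0211121.

\bibitem{lehle17} B.~Lehle and J.~Peinke, {\em Analyzing a stochastic process driven by Ornstein-Uhlenbeck noise}, arXiv:1702.00032.

\bibitem{willers21} C.~Willers and O.~Kamps, {\em Non-parametric estimation of a Langevin model driven by correlated noise}, arXiv:2103.02990.

\bibitem{dieball26} C.~Dieball, L.~Rydin Gorj\~ao, K.~Lehnertz, and D.~Witthaut, {\em Uncovering nonlinear dynamics hidden by correlated noise}, arXiv:2611.41547.

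\bibitem{benzi98} R.~Benzi, L.~Biferale, and F.~Toschi, Phys. Rev. Lett. {\bf 80}, 3244 (1998).

\bibitem{friedrich18} J.~Friedrich, G.~Margazoglou, L.~Biferale, and R.~Grauer, {\em Multiscale velocity correlations in turbulence and Burgers turbulence: Fusion rules, Markov processes in scale, and multifractal predictions}, arXiv:1804.09200.

\bibitem{waechter04} M.~Waechter, A.~Kouzmitchev, and J.~Peinke, {\em Increment definitions for scale dependent analysis of stochastic data}, arXiv:physics/0404021.

\bibitem{grandell97} J.~Grandell, {\em Mixed Poisson Processes} (Chapman \& Hall, London, 1997).

\bibitem{kolmogorov41} A.~N.~Kolmogorov, Dokl. Akad. Nauk SSSR {\bf 32}, 16 (1941).

\bibitem{istas97} J.~Istas and G.~Lang, Ann. Inst. H. Poincar\'e Probab. Statist. {\bf 33}, 407 (1997).

\bibitem{bony81} J.-M.~Bony, Ann. Sci. \'Ecole Norm. Sup. {\bf 14}, 209 (1981).

\bibitem{novikov65} E.~A.~Novikov, Sov. Phys. JETP {\bf 20}, 1290 (1965).

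\bibitem{aczel66} J.~Acz\'el, {\em Lectures on Functional Equations and Their Applications} (Academic Press, New York, 1966).

\bibitem{doob49} J.~L.~Doob, Ann. Math. Statist. {\bf 20}, 393 (1949).

\bibitem{ju26} Y.~S.~Ju, {\em Intermittency-driven turbulence cascade memory extends the Markov-Einstein coherence length beyond the canonical estimate}, arXiv:2604.23962.

\bibitem{bingham87} N.~H.~Bingham, C.~M.~Goldie, and J.~L.~Teugels, {\em Regular Variation} (Cambridge University Press, Cambridge, 1987).

\bibitem{renyi58} A.~R\'enyi, Acta Math. Acad. Sci. Hungar. {\bf 9}, 215 (1958).

\end{thebibliography}

\end{document}
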